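\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\na}{\mathrm{na}}
\newcommand{\Jung}{\mathrm{Jung}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\capm}{\mathrm{cap}}

\title{Optimal Reconstruction from Corrupted Linear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a point in $\R^d$ from $T$ adaptive linear queries, when $k$ answers may be arbitrary and the others are accurate to within $\delta$. Filmus, Moran and Nesterova analyzed the case $k=0$ and left the corrupted and the nonadaptive games open.

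We first determine the optimal error in high dimension, up to a factor $1+o(1)$, for every corruption rate $\eta\in(0,1/2)$ and every superlinear number of queries. It equals $\kappa(\eta)\,\delta\sqrt d$, where $\kappa$ is given by a dimension-free variational formula. This function has a phase transition: it is the reciprocal of a Gaussian quantile for $\eta\le1/5$, and it diverges as $\eta\to1/2$.
When the corruption rate vanishes and the budget is superlinear and subexponential, the optimal error is $(1+o(1))\,\delta\sqrt{d/(2\ln(T/(k+d)))}$. This includes the uncorrupted game, and nonadaptive reconstruction is worse by exactly a factor $\sqrt2$.
When the dimension is fixed, a small constant fraction of corrupted answers changes neither the limiting error nor the doubly exponential rate of convergence, while the nonadaptive rate is polynomial.
Finally, for improper reconstruction we obtain an explicit high-dimensional formula at every corruption rate.

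The main tool is a structure lemma: arbitrary answers to Gaussian queries can favor a point only through its distance from a subspace of bounded dimension.
\end{abstract}

\section{Introduction}

This paper concerns the following question:
\begin{quote}
\emph{How well can a point be recovered from approximate linear measurements, if some of the measurements are simply false?}
\end{quote}
We use the \emph{linear reconstruction game} of Filmus, Moran and Nesterova~\cite{FMN} and add a budget of corruptions. An adversary knows a secret $x^*\in\R^d$. Each of $T$ rounds has two steps.
\begin{enumerate}
\item The reconstructor picks a unit vector $v$, which may depend on the earlier answers.
\item The adversary returns a number $r$. In all but at most $k$ rounds, $|r-\langle v,x^*\rangle|\le\delta$.
\end{enumerate}
The adversary chooses which rounds to corrupt and does not reveal them. The reconstructor then names a point $\hat x$ and pays $\|\hat x-x^*\|$, where $\|\cdot\|$ is the Euclidean norm.

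For $k=0$, it is shown in~\cite{FMN} that the optimal error tends to $\sqrt{2d/(d+1)}\,\delta$, doubly exponentially fast in $T$. It is also shown there that the error is unbounded as $d$ grows if $T=2^{o(d)}$. That paper ends with two open directions: to find the optimal error and rate when answers may be corrupted, and to characterize the nonadaptive game.

Corrupted answers and subexponential budgets are the setting of reconstruction attacks in privacy~\cite{DN,DMT,DY} and of robust regression. They also change the geometry. The points consistent with a transcript no longer form a convex set, and no single answer rules a point out.

\begin{mdframed}
\begin{center}\textbf{Main Question}\end{center}
How does the optimal reconstruction error depend on the number of corrupted answers, and how much does adaptivity help?
\end{mdframed}

\section{Main results}

Let $\OPT_d(T,k,\delta)$ be the least error that a deterministic reconstructor can guarantee. Let $\OPT^{\na}_d(T,k,\delta)$ be the same quantity when all queries are fixed in advance. Both are infinite if $k\ge T/2$, since each half of the answers can then describe a different point.

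For a standard normal variable $g$, put
\[
q(r):=\Pr\bigl(r|g|\le1\bigr),\qquad\text{and define $R(\eta)$, for $0\le\eta<1$, by}\qquad q(R(\eta))=1-\eta .
\]
Thus $1/R(\eta)$ is the two-sided Gaussian quantile; for example, $1/R(0.05)\approx1.96$.

\begin{definition}[Plans and the function $\kappa$]\label{def:plan}
A \emph{plan} is a finitely supported probability distribution $\nu$ on finite real sequences, the empty sequence included. Write $c\preceq x$ if the sequence $c$ is a prefix of $x\in\ell_2$. When $c$ is used as a vector, it is padded with zeros. The \emph{score} of $x$ is
\[
S_\nu(x):=\sum_{c\preceq x}\nu(c)\,q(\|x-c\|).
\]
With $\rad$ denoting the radius of the smallest enclosing ball, set
\[
\kappa(\eta):=\sup_\nu\ \rad\{x\in\ell_2:\ S_\nu(x)\ge1-\eta\}.
\]
\end{definition}

Our first theorem shows that this static problem gives the value of the adaptive game.

\begin{mdframed}[nobreak=true]
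\begin{maintheorem}[A constant fraction of corruptions]\label{thm:constant}
Fix $0<\eta<1/2$. If $d\to\infty$, $T/d\to\infty$ and $k/T\to\eta$, then
\[
\OPT_d(T,k,\delta)=\bigl(\kappa(\eta)+o(1)\bigr)\,\delta\sqrt d .
\]
The function $\kappa$ is continuous, $\kappa(\eta)=R(\eta)$ for $\eta\le1/5$, and for all $\eta$,
\[
\tfrac12R\bigl(\tfrac{\eta}{1-\eta}\bigr)\le\kappa(\eta)\le R\bigl(\tfrac{\eta}{1-\eta}\bigr).
\]
\end{maintheorem}
\end{mdframed}

The value $R(\eta)$ is what the adversary obtains by always answering $0$. This strategy is therefore optimal at small rates. It is not optimal near $1/2$, where $R$ stays bounded and $\kappa(\eta)=\Theta(1/(1-2\eta))$. Since $R$ is analytic on $(0,1)$, the function $\kappa$ fails to be analytic at some point of $[1/5,1/2)$.

Our second theorem covers vanishing corruption rates, and in particular the original game with $k=0$.

\begin{mdframed}[nobreak=true]
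\begin{maintheorem}[Few or no corruptions]\label{thm:few}
Let $p:=(k+d)/T$. If $p\to0$ and $\ln(1/p)=o(d)$, then
\[
\OPT_d(T,k,\delta)=(1+o(1))\,\delta\sqrt{\frac{d}{2\ln(1/p)}} .
\]
\end{maintheorem}
\end{mdframed}

Since $R(p)\sim(2\ln(1/p))^{-1/2}$ as $p\to0$, both theorems say that the optimal error is asymptotic to $\kappa\bigl(\frac{k+d}T\bigr)\,\delta\sqrt d$. In this sense each unknown coordinate costs as much as one corrupted answer.

We next fix the dimension. Here a linear number of corruptions can be absorbed completely.

\begin{mdframed}[nobreak=true]
\begin{maintheorem}[Doubly exponential decay survives corruptions]\label{thm:fixed}
For every $d\ge2$ there is $\eta_d>0$ such that for all large $T$ and all $k\le\eta_dT$,
\[
\OPT_d(T,k,\delta)=\Bigl(\sqrt{\tfrac{2d}{d+1}}+2^{-2^{\Theta_d(T)}}\Bigr)\delta .
\]
\end{maintheorem}
\end{mdframed}

Each of these three results requires adaptivity.

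\begin{mdframed}[nobreak=true]
\begin{maintheorem}[Nonadaptive reconstruction]\label{thm:na}\leavevmode
\begin{enumerate}
\item If $d\to\infty$ and $p=(k+d)/T\to0$, then $\OPT^{\na}_d(T,k,\delta)=(1+o(1))\,\delta\sqrt{2/(1-p^{2/d})}$.
\item If $d\ge2$ is fixed and $(k+1)/T$ is small enough in terms of $d$, then
\[
\OPT^{\na}_d(T,k,\delta)=\Bigl(\sqrt{\tfrac{2d}{d+1}}+\Theta_d\bigl((\tfrac{k+1}{T})^{2/(d-1)}\bigr)\Bigr)\delta .
\]
\item In the setting of Main Theorem~\ref{thm:constant}, $\OPT^{\na}_d(T,k,\delta)\ge(R(2\eta)-o(1))\,\delta\sqrt d$, and $R(2\eta)>\kappa(\eta)$.
\end{enumerate}
\end{maintheorem}
\end{mdframed}

In the range of Main Theorem~\ref{thm:few}, the value in Item~1 is asymptotic to $\sqrt2$ times the adaptive optimum.

\paragraph{Improper reconstructors.}
An improper reconstructor predicts the value of every linear query instead of naming a point. For this variant the variational problem reduces to a maximum over two real parameters (Theorem~\ref{thm:improper}). For $\eta\le1/5$ the adaptive constant is $R(\eta)$ and the nonadaptive one is $R(2\eta)$. So in this range adaptivity doubles the tolerable corruption rate.

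\paragraph{Comparison with prior work.}
The closest work is~\cite{FMN}, which builds on the study of distance queries in~\cite{MN}. Neither treats corruptions. We use the Robust Jung Theorem, the refinement step and the lower bound of~\cite{FMN} in Main Theorem~\ref{thm:fixed}. We use its covering argument and its simplex adversary in Main Theorem~\ref{thm:na}.

For $k=0$, the order of magnitude $\sqrt{d/\ln(T/d)}$ follows from classical results on polytopes with few facets~\cite{BF,CP,Gluskin}. Our use of \v Sid\'ak's inequality follows Gluskin. These methods control the \emph{diameter} of the set of consistent points. Passing to the radius by Jung's theorem leaves a gap of $\sqrt2$, an instance of the gap between radius and diameter of information~\cite{Plaskota}. The same factor arises in robust mean estimation~\cite{GHP}. We show that the adaptive and nonadaptive games lie at opposite ends of this gap.

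Dwork, McSherry and Talwar~\cite{DMT} showed that linear programming tolerates a fraction of about $0.239$ of arbitrary answers. Dwork and Yekhanin~\cite{DY} reach any fraction below $1/2$ in a discrete model. These works give efficient nonadaptive attacks and do not identify the minimax error. Our results count queries only. Adaptive search with lies goes back to Berlekamp~\cite{Berlekamp}. We also use multiplicative weights~\cite{LW} and backtracking~\cite{FRPU}. Our structure lemma is proved by a greedy regularity argument in the style of~\cite{FK}. It is related to list-decodable regression~\cite{KKK,RY} and to dimension reduction in agnostic learning~\cite{DKKTZ}.

\paragraph{Organization.}
Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:model} sets up the model and lists the standard facts we use. Section~\ref{sec:proofs} proves the main theorems. Section~\ref{sec:improper} treats improper reconstruction, and Section~\ref{sec:open} lists the cases that remain open. The properties of $\kappa$ are proved in Appendix~\ref{app:kappa}.

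\section{Technical Overview}\label{sec:overview}

Take $\delta=1$. The \emph{feasible region} consists of the points that contradict at most $k$ answers, and the optimal error is governed by its radius.

\subsection{A constant fraction of corruptions: Main Theorem~\ref{thm:constant}}

Suppose the adversary answers exactly according to a center $c$. A generic point at distance $r\sqrt d$ from $c$ then agrees with a fraction $q(r)$ of the answers. A plan describes how the center moves during the game. Each coordinate is a new direction, chosen generically with respect to all earlier queries, and $\nu(c)$ is the fraction of time spent at $c$. Moving can pay off. If the adversary answers $0$ until only $k$ rounds remain and then switches to a distant feasible point, both that point and the origin stay feasible.

The main work is to show that the reconstructor can force \emph{every} adversary to follow a plan. It asks Gaussian queries in batches. By the structure lemma, the answers to a batch determine a subspace of bounded dimension, and a point at distance $r\sqrt d$ from that subspace agrees with at most about a fraction $q(r)$ of them. In later batches the reconstructor stretches its queries by a factor of about $d^{1/4}$ along all subspaces found so far. This barely changes their norm, so no accuracy is lost in the other directions. But one answer can now serve only points that have nearly the same projection onto these subspaces. In suitable coordinates, such points share a prefix.

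\subsection{Few corruptions: Main Theorem~\ref{thm:few}}

Here we prove a version of Jung's theorem for measures. If in every direction some strip of width $2$ holds all but a fraction $\beta$ of the mass, then most of the mass lies within about $\sqrt{d/(2\ln(1/\beta))}$ of the mean. No factor $\sqrt2$ appears, because concentration on the sphere keeps most strips from being usefully off center. So a measure that is spread more widely admits a query that penalizes a fraction $\beta$ of it, whatever the answer. We apply this to weights that are exponentially tilted toward distant points. The tilt turns a statement about most of the mass into one about every feasible point.

\subsection{Fixed dimension: Main Theorem~\ref{thm:fixed}}

The algorithm of~\cite{FMN} squares its excess error with each batch of $\binom{d+1}2$ queries. Repeating every query $2k+1$ times would leave room for only a bounded number of batches. Instead, we search for a simplex that determines the final radius, since such a simplex contradicts at most $(d+1)k$ answers. Each batch both improves the current guess and tests its accuracy. A failed test lowers the claimed accuracy by one level.

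\subsection{Nonadaptive queries: Main Theorem~\ref{thm:na}}

When the queries are known in advance, the adversary can rotate an oversized simplex so that few queries are close to any of its edge directions. Jung's inequality is then essentially tight.

\section{Model and Definitions}\label{sec:model}

A point $x$ \emph{agrees} with the answer $r$ to the query $v$ if $|\langle v,x\rangle-r|\le\delta$. Otherwise it \emph{contradicts} the answer.

\begin{definition}[Feasible region and optimal error]
The feasible region $\Phi_T$ of a transcript is the closed set of points that contradict at most $k$ of its answers. We define
\[
\OPT_d(T,k,\delta):=\inf_{\text{reconstructors}}\ \sup_{\text{transcripts}}\ \rad(\Phi_T),
\]
with $\rad(\emptyset)=0$. For $\OPT^{\na}_d$ the infimum is over fixed lists of queries.
\end{definition}

This is the minimax error of the game. Indeed, against a deterministic reconstructor every point of $\Phi_T$ is a possible secret for the given transcript, and the best output is the center of the smallest enclosing ball. Rescaling shows that both quantities are linear in $\delta$, so we take $\delta=1$ unless stated otherwise. Asymptotic statements refer to arbitrary sequences of triples $(d,T,k)$ satisfying the stated conditions.

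Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and put $\capm_d(s):=\sigma\{v:|v_1|>s\}$. We write $P_E$ for the orthogonal projection onto a subspace $E$. We use the following standard facts.

\begin{description}
\item[Radius.] Let $S\subset\R^d$ be compact. Jung's theorem states that $\rad S\le\Jung_d\diam S$, where $\Jung_d=\sqrt{d/(2(d+1))}$. Some subset of at most $d+1$ points has the same radius as $S$. Also, $(\rad S)^2$ is the largest variance $\E\|X-\E X\|^2$ of a random point of $S$ (see~\cite{LM}). By sampling from the extremal distribution, for every $L$ there are $L$ points of $S$ whose squared radius is at least $(1-1/L)(\rad S)^2$ (compare~\cite{BC}).

\item[The sphere.] If $ds^2\to\infty$ and $s$ stays bounded away from $1$, then
\begin{equation}\label{eq:cap}
\capm_d(s)=(1-s^2)^{(1/2+o(1))d}.
\end{equation}
For fixed $d$, $\capm_d(\cos\theta)=\Theta_d(\theta^{d-1})$ on $[0,\pi/2]$. L\'evy's inequality states that if $\sigma(A)\ge1/2$, then $\sigma\{v:\dist(v,A)>t\}\le2e^{-dt^2/2}$ \cite[Chapter~14]{Matousek}.

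\item[Gaussians.] \v Sid\'ak's inequality~\cite{Sidak} states that the standard Gaussian measure of an intersection of origin-symmetric strips is at least the product of their measures. A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. By concavity of $t\mapsto\Pr(|g|\le t)$,
\begin{equation}\label{eq:q}
q(r/a)\le a\,q(r)\qquad\text{for }a\ge1 .
\end{equation}

\item[Sampling.] Draw $N$ independent samples, and consider a class of sets of VC dimension $O(d)$. If $N/d\to\infty$, the empirical frequencies converge to the probabilities uniformly, in probability. If $N\alpha\ge Cd\ln(2/\alpha)$ for a large enough constant $C$, then with positive probability every set of probability at least $\alpha$ contains at least $N\alpha/2$ samples \cite[Chapter~4]{Vapnik}. Unions and intersections of a bounded number of halfspaces in $\R^d$ form such classes.
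\end{description}

\section{Proofs}\label{sec:proofs}

\subsection{Querying Gaussian directions}\label{sec:design}

Suppose that $d\to\infty$ and $N/d\to\infty$. By sampling standard Gaussian vectors, we can fix $g_1,\dots,g_N\in\R^d$ with the following properties.
\begin{itemize}
\item[(G1)] For each fixed $m$, the fraction of the $g_t$ in an intersection of $m$ open or closed halfspaces is within $o(1)$ of its Gaussian measure, uniformly over the halfspaces.
\item[(G2)] All but an $o(1)$ fraction of the $g_t$ have norm at most $(1+o(1))\sqrt d$.
\end{itemize}
Given numbers $r_1,\dots,r_N$, let $\agr^h(x)$ be the fraction of indices $t$ with $|\langle g_t,x\rangle-r_t|\le h$.

\begin{lemma}[Structure lemma]\label{lem:structure}
For every $\eps\in(0,1)$ there are $b$ and $D$ such that the following holds for all large $d$. For every $(r_t)\in\R^N$ there is a subspace $V$ with $\dim V<D$ and
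\[
\agr^1(x)\le q\bigl(\dist(x,V)\bigr)\,\agr^b(x)+\eps\qquad\text{for all }x\in\R^d .
\]
\end{lemma}

\begin{proof}
Put $\gamma=\eps/4$ and $\psi_s(u):=\one[|u|\le1+\gamma]-q(s)\,\one[|u|\le b-\gamma]$. We first choose $b\ge2$ so that
\begin{equation}\label{eq:psi}
\E\,\psi_s(u+sg)\le2\gamma\qquad\text{for all }u\in\R,\ s\ge0 .
\end{equation}
The first indicator has the largest expectation when $u=0$. By~\eqref{eq:q} this expectation is at most $(1+\gamma)q(s)$, which settles the case $q(s)\le\gamma$. Otherwise $s$ is bounded in terms of $\gamma$. For large $b$, the second indicator then has expectation at least $1-\gamma$ if $|u|\le b/2$, and the first has expectation at most $\gamma$ if $|u|>b/2$. This proves~\eqref{eq:psi}.

For arbitrary $x_1,\dots,x_D\in\R^d$, let $s_i$ be the distance of $x_i$ from the span of $x_1,\dots,x_{i-1}$. Define
\[
F(w):=\sup_{r\in\R}\frac1D\sum_{i=1}^D\Bigl(\one[|\langle w,x_i\rangle-r|\le1]-q(s_i)\,\one[|\langle w,x_i\rangle-r|\le b]\Bigr).
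\]
Let $G$ be a standard Gaussian vector and $\xi_i=\langle G,x_i\rangle$. Rounding $r$ gives
\[
F(G)\le\sup_{r\in\gamma\mathbb Z}\frac1D\sum_i\psi_{s_i}(\xi_i-r).
\]
Given $\xi_1,\dots,\xi_{i-1}$, the variable $\xi_i$ is Gaussian with standard deviation $s_i$. By~\eqref{eq:psi}, each summand therefore has conditional mean at most $2\gamma$. Let $M_r$ be the sum after these conditional means are subtracted. Martingale differences are orthogonal, $|\psi_s|\le1$, and $\psi_s$ vanishes outside $[-b,b]$. Hence
\[
\E\sup_{r\in\gamma\mathbb Z}M_r^2\le\sum_{r\in\gamma\mathbb Z}\E M_r^2\le\sum_i\E\sum_{r\in\gamma\mathbb Z}\psi_{s_i}(\xi_i-r)^2\le D\,(2b/\gamma+1).
\]
For $D$ large in terms of $b$ and $\gamma$, it follows that $\E F(G)\le3\gamma$.

For fixed $x_1,\dots,x_D$, the value $F(w)$ depends only on the relative order of the $4D$ numbers $\langle w,x_i\rangle\pm1$ and $\langle w,x_i\rangle\pm b$. So $F$ is constant on each of a bounded number of cells, and each cell is an intersection of a bounded number of halfspaces. Since $|F|\le1$, property (G1) gives $\frac1N\sum_tF(g_t)\le\eps$ for large $d$, simultaneously for all choices of $x_1,\dots,x_D$.

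Suppose the conclusion fails for some $(r_t)$. Choose $x_1,\dots,x_D$ in turn, so that $x_i$ violates it for $V=\operatorname{span}(x_1,\dots,x_{i-1})$. Averaging the $D$ violated inequalities gives $\frac1N\sum_tF(g_t)>\eps$, a contradiction.
\end{proof}

\subsection{Proof of Main Theorem~\ref{thm:constant}}

The statements about $\kappa$, including its continuity, are proved in Appendix~\ref{app:kappa}. Here we identify the limit.

\subsubsection{Upper bound}

Fix $\eps>0$ with $\eta+2\eps<1/2$. Let $M=\lceil1/\eps\rceil$ and $N=\lfloor T/M\rfloor$. Take $g_1,\dots,g_N$, $b$ and $D$ from Section~\ref{sec:design}, and put $\Lambda=(1+\eps)\sqrt d$.

\paragraph{The strategy.}
There are $M$ batches of $N$ queries, and the leftover rounds are ignored. Start with $E_1=\{0\}$. In batch $j$, set $B_j:=I+d^{1/4}P_{E_j}$ and query the directions of the vectors $B_jg_t$. Multiply the $t$-th answer by $\|B_jg_t\|/\Lambda$ and call the result $r_{j,t}$. Apply Lemma~\ref{lem:structure} to these numbers to get a subspace $V_j$, and set $E_{j+1}:=E_j+V_j$. Note that $\dim E_j\le MD$ throughout.

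Let $\agr_j^h(y)$ be the fraction of $t$ with $|\langle g_t,B_jy\rangle-r_{j,t}|\le h$, and let $\Phi:=\Phi_T/\Lambda$. All $o(1)$ terms below are uniform over transcripts.

\paragraph{Step 1: Every feasible point has a high score.}
Apply (G1) to the event that all coordinates of $P_{E_j}g_t$ in an orthonormal basis of $E_j$ are at most $\ln d$ in absolute value. Together with (G2), this shows that $\|B_jg_t\|\le\Lambda$ for all but an $o(1)$ fraction of $t$. For such $t$, if $\Lambda y$ agrees with the original answer, then $|\langle g_t,B_jy\rangle-r_{j,t}|\le1$. Therefore
\begin{equation}\label{eq:agree}
\frac1M\sum_j\agr^1_j(y)\ge1-\eta-o(1)\qquad\text{for all }y\in\Phi .
\end{equation}
Since $\dist(B_jy,V_j)\ge\dist(B_jy,E_{j+1})=\dist(y,E_{j+1})$, Lemma~\ref{lem:structure} gives
\[
\agr_j^1(y)\le q(\dist(y,E_{j+1}))\,\agr_j^b(y)+\eps .
\]
The sequence $q(\dist(y,E_j))$ is nondecreasing and lies in $[0,1]$. So replacing $E_{j+1}$ by $E_j$ changes the average over $j$ by at most $1/M\le\eps$, and
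\begin{equation}\label{eq:score}
\frac1M\sum_jq(\dist(y,E_j))\,\agr_j^b(y)\ge1-\eta-2\eps-o(1)\qquad\text{for all }y\in\Phi .
\end{equation}

\paragraph{Step 2: Distant points share few answers.}
If an index $t$ is counted by both $\agr^h_j(y)$ and $\agr^h_j(y')$, then $|\langle g_t,B_j(y-y')\rangle|\le2h$. By (G1), the fraction of such indices is at most
\begin{equation}\label{eq:overlap}
q\Bigl(\frac{\|B_j(y-y')\|}{2h}\Bigr)+o(1),\qquad\text{where}\quad\|B_jw\|\ge\max\bigl\{\|w\|,\ d^{1/4}\|P_{E_j}w\|\bigr\}.
\end{equation}
By~\eqref{eq:agree}, for $h=1$ and $y,y'\in\Phi$ this fraction is at least $1-2\eta-o(1)$ in some batch. Hence
\begin{equation}\label{eq:diam}
\diam\Phi\le2R(2\eta)+o(1).
\end{equation}

\paragraph{Step 3: Extracting a plan.}
Consider any sequence of transcripts along which $\rad\Phi$ converges to a positive limit. Fix $L$, and choose $y_1,\dots,y_L\in\Phi$ with squared radius at least $(1-1/L)(\rad\Phi)^2$. Pass to a subsequence on which each $n_j:=\dim E_j$ is constant, each $\agr^b_j(y_i)$ converges to some $a_{j,i}$, and each $\dist(y_1,E_j)$ converges in $[0,\infty]$.

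If $\dist(y_1,E_j)\to\infty$, then by~\eqref{eq:diam} the $j$-th term of~\eqref{eq:score} tends to $0$ for every $y_i$. So this does not happen for all $j\le M$. Let $j_0$ be the first index for which it does not happen. Translate the points by $-P_{E_{j_0}}y_1$. They become bounded, and their distances from $E_j$ are unchanged for $j\ge j_0$. Choose an orthonormal basis whose first $n_j$ vectors span $E_j$ for each $j\le M$, and whose first $n_M+L$ vectors span a space containing the translated points. On a further subsequence, their coordinate vectors converge to points $\bar y_1,\dots,\bar y_L\in\R^{n_M+L}\subset\ell_2$.

For $j_0\le j\le M$ and a sequence $c$ of length $n_j$, put $\nu_j(c):=\max\{a_{j,i}:c\preceq\bar y_i\}$, where the empty maximum is $0$. Suppose $\bar y_i$ and $\bar y_{i'}$ have different prefixes of length $n_j$. Then $\|P_{E_j}(y_i-y_{i'})\|$ is bounded away from $0$, so the bound~\eqref{eq:overlap} with $h=b$ tends to $0$. Different prefixes thus correspond to asymptotically disjoint sets of indices, and $\sum_c\nu_j(c)\le1$.

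Consequently there is a plan $\nu\ge\frac1M\sum_{j\ge j_0}\nu_j$. If $c$ is the prefix of $\bar y_i$ of length $n_j$, then $\dist(y_i,E_j)\to\|\bar y_i-c\|$. So~\eqref{eq:score} gives $S_\nu(\bar y_i)\ge1-\eta-2\eps$ for all $i$, and
\[
\sqrt{1-1/L}\ \lim\rad\Phi\le\rad\{\bar y_1,\dots,\bar y_L\}\le\kappa(\eta+2\eps).
\]
Letting $L\to\infty$ shows that $\limsup\OPT_d(T,k,1)/\sqrt d\le(1+\eps)\kappa(\eta+2\eps)$. Now let $\eps\to0$. \qed

\subsubsection{Lower bound}

Fix $0<\eps<\eta/2$, a plan $\nu$, and a finite set $Y$ of points with score at least $1-\eta+2\eps$. We show that every reconstructor can be forced to have error at least $(\rad Y-o(1))\sqrt d$. This suffices by continuity of $\kappa$. Indeed, closed balls in $\ell_2$ are weakly compact, so the radius of a bounded set is the supremum of the radii of its finite subsets.

List the support of $\nu$ as $c_1,\dots,c_M$, with lengths $n_1\le\dots\le n_M$. After an isometry that fixes the first $n_M$ coordinates, we may assume $Y\subset\R^n$ for some $n\ge n_M$. Put $n_0=0$, $n_{M+1}=n$ and $\lambda_j=d^{-1/(j+1)}$.

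\paragraph{The adversary.}
Draw independent standard Gaussian vectors $G_1,\dots,G_n\in\R^d$. The game is divided into $M$ phases, and phase $j$ has $\nu(c_j)T+O(1)$ rounds. The adversary builds subspaces $\{0\}=H_0\subset\dots\subset H_M$ and the columns $u_1,\dots,u_n$ of a $d\times n$ matrix $U$ as follows.
\begin{itemize}
\item Once $H_j$ is known, it sets $u_i:=P_{H_j^\perp}G_i$ for $n_j<i\le n_{j+1}$.
\item In phase $j$ it answers the query $v$ by $\langle v,Uc_j\rangle$. This uses only $u_1,\dots,u_{n_j}$.
\item After phase $j$, it averages $v_tv_t^\top$ over the queries of that phase. It obtains $H_j$ by adding to $H_{j-1}$ the eigenvectors with eigenvalue above $\lambda_j$. The trace is $1$, so at most $1/\lambda_j$ dimensions are added.
\end{itemize}
The first $j$ phases and the subspace $H_j$ are independent of the $G_i$ with $i>n_j$. Since $\dim H_M\le M\sqrt d$, we have $\E\|u_i-G_i\|^2\le M\sqrt d$. Hence $U^\top U/d\to I$ and $\rad(UY)/\sqrt d\to\rad Y$ in probability. It remains to show that $UY\subset\Phi_T$ with probability tending to $1$.

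\paragraph{Feasibility.}
Fix $y\in Y$ and a phase $j$ with $c_j\preceq y$, and let $r=\|y-c_j\|$. For a round $t$ of this phase put $w_t=P_{H_j^\perp}v_t$. Writing $\operatorname{avg}$ for the average over the phase, we have
\begin{equation}\label{eq:flat}
\operatorname{avg}\langle w_t,h\rangle^2\le\lambda_j\|h\|^2\qquad\text{for all }h\in\R^d .
\end{equation}
The value $\langle v_t,Uy\rangle$ differs from the answer by
\[
\zeta_t:=\sum_{i>n_j}y_i\langle v_t,u_i\rangle=\sum_{i>n_j}y_i\langle w_t,u_i\rangle .
\]
For $i>n_j$, the vector $P_{H_j^\perp}(G_i-u_i)$ is the projection of $G_i$ onto an independent subspace of dimension at most $M/\lambda_{j+1}$. By~\eqref{eq:flat}, $\E\operatorname{avg}\langle w_t,G_i-u_i\rangle^2\le M\lambda_j/\lambda_{j+1}\to0$. Write $\sum_{i>n_j}y_iG_i=rG$, where $G$ is a standard Gaussian vector independent of the $w_t$. Then
\[
\E\operatorname{avg}\bigl(\zeta_t-r\langle w_t,G\rangle\bigr)^2\to0 .
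\]

Let $f$ equal $1$ on $[-1+\eps,1-\eps]$, vanish outside $[-1,1]$, and interpolate linearly in between. Condition on the $w_t$. By~\eqref{eq:flat}, the function $G\mapsto\operatorname{avg}f(r\langle w_t,G\rangle)$ has Lipschitz constant at most $r\sqrt{\lambda_j}/\eps\to0$. Since $\|w_t\|\le1$, its mean is at least $q(r/(1-\eps))\ge q(r)-\eps$. Thus $\operatorname{avg}f(\zeta_t)\ge q(r)-\eps-o(1)$ with probability tending to $1$. The left side is at most the fraction of answers in phase $j$ with which $Uy$ agrees.

Summing over the phases, $Uy$ agrees with a fraction at least $S_\nu(y)-\eps-o(1)\ge1-\eta+\eps-o(1)$ of all answers. Since $Y$ is finite, $UY\subset\Phi_T$ with probability tending to $1$. \qed

\subsection{Proof of Main Theorem~\ref{thm:few}}\label{sec:few}

Put $z=\sqrt{2\ln(1/p)}$ and $\rho=\sqrt d/z$. Both tend to infinity, and we must show that $\OPT_d(T,k,1)\sim\rho$. By~\eqref{eq:cap},
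\begin{equation}\label{eq:smallcap}
\capm_d\bigl((a+o(1))/\rho\bigr)=p^{a^2+o(1)}\qquad\text{for every fixed }a>0 .
\end{equation}
We need three lemmas. The first and the third hold for all values of the parameters.

\begin{lemma}[Bounding the diameter]\label{lem:net}
There is an absolute constant $C$ with the following property. If $\alpha=\capm_d(s)>0$ and $N\alpha\ge C(k+d\ln(2/\alpha))$, then some $N$ fixed queries force the feasible region to have diameter at most $2/s$.
\end{lemma}

\begin{proof}
By sampling, there are $N$ directions such that every unit vector $u$ has $|\langle v_t,u\rangle|>s$ for at least $N\alpha/2>2k$ of them. Two feasible points $x\ne y$ satisfy $|\langle v_t,x-y\rangle|\le2$ for all but $2k$ indices. Take $u=(x-y)/\|x-y\|$.
\end{proof}

\begin{lemma}[Gaussian points]\label{lem:gauss}
Fix $a>1$. Let $w_1,w_2,\dots$ be $O(T)$ unit vectors in a Euclidean space, and let $G$ be a standard Gaussian vector in that space. With probability at least $e^{-o(d)}$, uniformly in the vectors, $|\langle w_t,G\rangle|>az$ holds for at most $k$ indices.
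\end{lemma}

\begin{proof}
Each event has probability at most $p^{a^2}$, and $Tp^{a^2}=o(k+d)$. If $k\ge d$, use Markov's inequality. If $k<d$, \v Sid\'ak's inequality shows that no event occurs with probability at least $(1-p^{a^2})^{O(T)}=e^{-o(d)}$.
\end{proof}

\begin{lemma}[A Jung-type bound for measures]\label{lem:measure}
Let $X$ be a random vector in $\R^d$ with mean $0$, whose support has diameter at most $D$. Suppose that for every unit vector $v$, some interval of length $2h$ contains $\langle v,X\rangle$ with probability at least $1-\beta>0$. Then for $v\sim\sigma$ independent of $X$ and every $t>0$,
\[
\Pr\bigl(\langle v,X\rangle>h+t(2h+\beta D)\bigr)\le2\beta+2e^{-dt^2/2}.
\]
\end{lemma}

\begin{proof}
Let $[m,m+2h]$ be the interval for a direction $v$. Then $\langle v,X\rangle\ge m-D$ almost surely, so $0=\E\langle v,X\rangle\ge m-\beta D$. It follows that
\begin{equation}\label{eq:crude}
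\Pr\bigl(\langle w,X\rangle>(2h+\beta D)\|w\|\bigr)\le\beta\qquad\text{for every }w\in\R^d .
\end{equation}
Let $A=\{v\in S^{d-1}:\Pr(\langle v,X\rangle>h)\le\beta\}$, a closed set. If the interval for $v$ has a nonpositive midpoint then $v\in A$, and otherwise $-v\in A$. So $\sigma(A)\ge1/2$. By L\'evy's inequality, outside a set of measure $2e^{-dt^2/2}$ we can write $v=v'+w$ with $v'\in A$ and $\|w\|\le t$. For such $v$, combine the definition of $A$ with~\eqref{eq:crude}.
\end{proof}

\paragraph{Lower bound.}
The adversary answers $0$ throughout, which determines the queries. Fix $a>1$. The probability that $\|G\|<\sqrt d/a$ is $e^{-\Omega(d)}$. By Lemma~\ref{lem:gauss}, for some outcome the points $\pm G/(az)$ are both feasible and have norm at least $\rho/a^2$. Let $a\to1$.

\paragraph{Upper bound.}
Fix $0<\eps\le1/4$. By Lemma~\ref{lem:net} with $s=3/(4\rho)$, by~\eqref{eq:smallcap}, and by Jung's theorem, $\lfloor T/2\rfloor$ queries confine the secret to a known ball of radius $2\rho$. Move the origin to its center. Let $\omega$ be the uniform probability measure on the ball of radius $4\rho$, and set
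\[
h=1+2\eps,\qquad\beta=p^{1-\eps},\qquad K=2k\ln2+d\ln(7/\eps),\qquad\lambda=\frac{K}{\eps\rho^2}.
\]
After $t$ further queries, let $\ell_t(y)$ count those whose answer differs from the value at $y$ by more than $h$. Define
\[
Z_t(c):=\int e^{\lambda\|y-c\|^2}\,2^{-\ell_t(y)}\,d\omega(y).
\]
This function is smooth and tends to infinity with $\|c\|$. Let $c_t$ minimize it, and let $\mu_t$ be the probability measure proportional to $e^{\lambda\|y-c_t\|^2}2^{-\ell_t(y)}d\omega(y)$. Since $\nabla Z_t(c_t)=0$, the mean of $\mu_t$ is $c_t$.

The reconstructor looks for a direction $v$ such that every strip $\{y:|\langle v,y\rangle-r|\le h\}$ has $\mu_t$-measure below $1-\beta$. If there is one, it queries it. Otherwise it stops and outputs $c_t$.

We claim that for all $t\le T$ and all $c$,
\begin{equation}\label{eq:lowerZ}
Z_t(c)\ge\exp\bigl(\lambda(\|x^*-c\|-2\eps\rho)_+^2-K\bigr).
\end{equation}
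Consider $y=x^*+\eps G/z$. The probability that $\|G\|>2\sqrt d$ is $e^{-\Omega(d)}$. So by Lemma~\ref{lem:gauss} with $a=2$, with probability $e^{-o(d)}$ we have both $\|y-x^*\|\le2\eps\rho$ and $\ell_t(y)\le2k$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so on the support of $\omega$ the density of $y$ with respect to $\omega$ is at most $(4\sqrt e/\eps)^d$. Since $4\sqrt e<7$, the points with these two properties have $\omega$-measure at least $(\eps/7)^d$ for large $d$. This proves~\eqref{eq:lowerZ}.

Each query halves the weight on a set of $\mu_t$-measure at least $\beta$, so
\[
Z_{t+1}(c_{t+1})\le Z_{t+1}(c_t)\le(1-\beta/2)\,Z_t(c_t).
\]
Also $Z_0(c_0)\le Z_0(0)\le e^{16K/\eps}$, while $Z_t(c_t)\ge e^{-K}$. The reconstructor therefore stops after $O_\eps(K/\beta)=O_\eps(p^\eps T)$ queries, which is within the remaining budget.

When it stops, apply Lemma~\ref{lem:measure} to $X=y-c_t$ with $y\sim\mu_t$, taking $D=8\rho$ and deviation parameter $1/\rho$. This gives $\Pr(\langle v,X\rangle>h+o(1))\le2\beta+2p\le4\beta$. Let $\rho_1=(1+4\eps)\rho$ and $a=h/(1+4\eps)\le1-\eps$. By~\eqref{eq:smallcap},
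\[
\Pr(\|X\|>\rho_1)\le4\beta\,p^{-a^2-o(1)}\to0 .
\]
So at least half of the integral $Z_t(c_t)$ comes from points within $\rho_1$ of $c_t$, and $Z_t(c_t)\le2e^{\lambda\rho_1^2}$. Comparing with~\eqref{eq:lowerZ} gives
\[
\|x^*-c_t\|\le2\eps\rho+\sqrt{\rho_1^2+(K+\ln2)/\lambda}=(1+O(\eps))\,\rho .
\]
Let $\eps\to0$. \qed

\subsection{Proof of Main Theorem~\ref{thm:fixed}}

The lower bound holds already for $k=0$, by Main Theorem~2 of~\cite{FMN}. For the upper bound take $\delta=1/2$, so that the limiting error is $\Jung_d$.

A \emph{witness} is a set of at most $d+1$ points with radius at least $\Jung_d$. If its diameter is close enough to $1$, it has exactly $d+1$ points, because $\Jung_{d-1}<\Jung_d$. We use the Robust Jung Theorem of~\cite{FMN} in the following form, where $d_H$ is the Hausdorff distance. \emph{There are $C\ge1$ and $\beta_d>0$, depending only on $d$, such that any two witnesses with $\diam(W\cup W')\le1+\beta$, where $0\le\beta\le\beta_d$, satisfy $d_H(W,W')\le C\beta$.}

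Fix a small $e_0\le\min\{\beta_d,1/(16C)\}$ and put $e_{j+1}=8Ce_j^2$. Then $e_{j+1}\le e_j/2$ and $e_j\le2^{-2^j}$.

\paragraph{Preprocessing.}
Take a set of directions such that every unit vector is within angle $\theta$ of one of them, and query each $2k+1$ times. In each of these directions, any two feasible points agree with a common answer. So the resulting feasible region $S$ satisfies
\begin{equation}\label{eq:cover}
\diam S\le2\delta/\cos\theta .
\end{equation}
With $O_d(k+1)$ queries we get $\diam S\le1+e_0/C$. Any two witnesses in $S$ are then within distance $e_0$. If $S$ contains no witness, its radius is below $\Jung_d$ and we are done.

\paragraph{Refinement with backtracking.}
The state is a witness $\Delta\subset S$ and a level $j$. Initially $\Delta$ is arbitrary and $j=0$. In each batch, query the $\binom{d+1}2$ edge directions of $\Delta$. Among the witnesses in $S$ whose points agree with all answers of this batch, let $\Delta'$ be closest to $\Delta$. These witnesses form a compact family, possibly empty. If $\Delta'$ exists and $d_H(\Delta,\Delta')\le e_j$, \emph{accept} and move to $(\Delta',j+1)$. Otherwise \emph{reject} and move to $(\Delta,\max\{j-1,0\})$.

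\paragraph{Analysis.}
Run $n$ batches. We may assume that the final feasible region has radius at least $\Jung_d$. It then contains a witness $W$ of the same radius. Call a batch \emph{clean} if all points of $W$ agree with all its answers. At most $(d+1)k$ batches are not clean.

Consider a clean batch, and let $e=d_H(\Delta,W)\le e_0$. Then $\Delta'$ exists and $d_H(\Delta,\Delta')\le e$. Every point of $W\cup\Delta'$ is thus within $e$ of a vertex of $\Delta$. Two such points near the same vertex are at distance at most $2e$. For two points near different vertices, their difference has a component of at most $1$ along the queried edge and at most $2e$ orthogonal to it. Hence
\begin{equation}\label{eq:newton}
\diam(W\cup\Delta')\le1+2e^2\qquad\text{and}\qquad d_H(\Delta',W)\le2Ce^2\le e/2 .
\end{equation}

Let $i$ be the largest index in $\{0,\dots,j\}$ with $d_H(\Delta,W)\le e_i$. We track $\Psi=2i-j$, which starts at $0$ and is at most $i$.
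\begin{itemize}
\item \emph{A clean batch raises $\Psi$ by at least $1$.} If it is accepted, then $e\le e_j+e/2$ by~\eqref{eq:newton}. So $e\le2e_j$ and $d_H(\Delta',W)\le e_{j+1}$, and the new value of $\Psi$ is $j+1$. If it is rejected, then $e>e_j$. So $i<j$, the index $i$ is unchanged, and $j$ drops by $1$.
\item \emph{Any batch lowers $\Psi$ by at most $3$.} The level $j$ rises by at most $1$. The witness $\Delta$ moves by at most $e_j\le e_i$, and $2e_i\le e_{i-1}$ if $i\ge1$. So $i$ drops by at most $1$.
\end{itemize}
Suppose $n>4(d+1)k$. Just before the last clean batch, $i\ge\Psi\ge n-1-4(d+1)k$. By~\eqref{eq:newton} and Jung's theorem, $\rad W\le\Jung_d(1+2e_i^2)\le\Jung_d+2^{-2^i}$. The budget allows
\[
n=\frac{T}{\binom{d+1}2}-O_d(k+1)
\]
batches. So $i=\Omega_d(T)$ if $T$ is large and $k\le\eta_dT$ for a small enough $\eta_d$. \qed

\subsection{Proof of Main Theorem~\ref{thm:na}}

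Let $\delta=1$ and fix the queries $v_1,\dots,v_T$. A finite set is contained in some feasible region if its projection has length at most $2$ for all but $k$ queries, since the adversary can answer with the midpoints. Apply this to a randomly rotated regular simplex of edge length $2/s$, and bound the expected number of exceptional queries. We get
\begin{equation}\label{eq:simplex}
\tbinom{d+1}2\,T\,\capm_d(s)<k+1\quad\Longrightarrow\quad\OPT^{\na}_d(T,k,1)\ge2\,\Jung_d/s .
\end{equation}

\paragraph{Proof of Item 1.}
By passing to subsequences, we may assume that $\ln(1/p)/d\to c\in[0,\infty]$.

Suppose $c>0$, and let $s_0=\sqrt{1-e^{-2c}}$. By~\eqref{eq:cap}, Lemma~\ref{lem:net} applies with $N=T$ and every fixed $s<s_0$. Since $(k+1)/T\ge p/d$, the bound~\eqref{eq:simplex} applies with every fixed $s>s_0$. With Jung's theorem, the limit is $\sqrt2/s_0$, as claimed.

Suppose $c=0$. In the notation of Section~\ref{sec:few}, the claimed value is asymptotic to $\sqrt2\rho$. The upper bound follows from Lemma~\ref{lem:net}, \eqref{eq:smallcap} and Jung's theorem. For the lower bound, fix $L\ge2$ and $a>1$. Let $x_i=\sqrt2\,G_i/(az)$ for $i\le L$, where the $G_i$ are independent standard Gaussian vectors. Apply Lemma~\ref{lem:gauss} in $\R^{dL}$ to the unit vectors that represent the functionals $\langle v_t,G_i-G_{i'}\rangle/\sqrt2$. With probability $e^{-o(d)}$, the projection of $\{x_1,\dots,x_L\}$ has length at most $2$ for all but $k$ queries. The variance of the uniform distribution on $G_1,\dots,G_L$ is distributed as $\chi^2_{(L-1)d}/L$. It is at least $(1-1/L)d/a^2$, except with probability $e^{-\Omega(d)}$. So the error is at least $\sqrt{2(1-1/L)}\,\rho/a^2$. Let $L\to\infty$ and $a\to1$.

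\paragraph{Proof of Item 2.}
Let $\theta=((k+1)/T)^{1/(d-1)}$. The lower bound is~\eqref{eq:simplex} with $s=\cos(c_d\theta)$, for a small constant $c_d>0$. For the upper bound, $\lfloor T/(2k+1)\rfloor$ directions suffice to approximate every unit vector within angle $O_d(\theta)$. Apply~\eqref{eq:cover} and Jung's theorem.

\paragraph{Proof of Item 3.}
Fix $r<R(2\eta)$, and choose $x$ uniformly on the sphere of radius $r\sqrt d$. Each query has $|\langle v_t,x\rangle|>1$ with probability $1-q(r)+o(1)$, and $1-q(r)<2\eta$. So for some $x$ there are at most $2k$ such queries. Split them into two groups of size at most $k$. Answer one group according to $x$, the other according to $-x$, and all remaining queries by $0$. Then both $x$ and $-x$ are feasible. Finally, $\kappa(\eta)\le R(\frac\eta{1-\eta})<R(2\eta)$. \qed

\section{Improper reconstruction}\label{sec:improper}

Following~\cite{FMN}, an improper reconstructor outputs a function $\hat G$ on $S^{d-1}$ and pays $\sup_v|\hat G(v)-\langle v,x^*\rangle|$. The best prediction is the midpoint of the smallest interval containing the projection of $\Phi_T$. The loss is therefore $\frac12\diam\Phi_T$, whether or not $\Phi_T$ is convex.

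\begin{theorem}[Improper optimal error]\label{thm:improper}
In the setting of Main Theorem~\ref{thm:constant}, the optimal improper error divided by $\delta\sqrt d$ converges to
\[
\max_{0\le\tau_1,\tau_2\le\eta}\ \frac12\left[R\Bigl(\frac{\eta-\tau_1}{1-\tau_1-\tau_2}\Bigr)+R\Bigl(\frac{\eta-\tau_2}{1-\tau_1-\tau_2}\Bigr)\right].
\]
This equals $R(\eta)$ for $\eta\le1/5$. For nonadaptive reconstructors the limit is $R(2\eta)$.
\end{theorem}

\begin{proof}
The proofs of Main Theorem~\ref{thm:constant} and Lemma~\ref{lem:cont} apply with $\frac12\diam$ in place of $\rad$. In Step~3, take $L=2$ and let $y_1,y_2$ be the endpoints of a diameter. So the limit is the supremum of $\frac12\|x_1-x_2\|$, over all plans and all points $x_1,x_2$ of score at least $1-\eta$.

Let $\tau_i$ be the mass of the sequences that are prefixes of $x_i$ but not of the other point. Then $\tau_i\le\eta$. The shared prefixes have mass at least $1-2\eta>0$. Let $c$ be the longest of them in the support, and let $r_i=\|x_i-c\|$. Then
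\[
1-\eta\le(1-\tau_1-\tau_2)\,q(r_1)+\tau_1,\qquad\text{that is,}\qquad r_1\le R\Bigl(\frac{\eta-\tau_2}{1-\tau_1-\tau_2}\Bigr),
\]
and symmetrically for $r_2$. Also $\|x_1-x_2\|\le r_1+r_2$. Conversely, given $\tau_1,\tau_2$, let $r_1,r_2$ equal these bounds. Put mass $\tau_1$ on $(r_1)$, mass $\tau_2$ on $(-r_2)$, and the rest on the empty sequence. Then $(r_1,0,\dots)$ and $(-r_2,0,\dots)$ have score at least $1-\eta$. This proves the formula. Its value lies between $R(\eta)$ and $\kappa(\eta)$, which coincide for $\eta\le1/5$.

For nonadaptive queries, the lower bound is the proof of Item~3 of Main Theorem~\ref{thm:na}. The upper bound is~\eqref{eq:diam}, whose proof also works with a single batch.
\end{proof}

\section{Open directions}\label{sec:open}

The first question concerns $\kappa$. We evaluate it in closed form only for $\eta\le1/5$, and this threshold is a convenience of the proof. Where does the phase transition occur, and which plans are optimal beyond it?

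Several parameter ranges are not covered. We do not determine the leading constant when $T=\Theta(d)$, or for adaptive reconstructors when $\ln(T/(k+d))=\Theta(d)$. In fixed dimension, we do not know the largest valid $\eta_d$ or the limiting error above it. At a constant corruption rate, our bounds place the proper nonadaptive constant between $R(2\eta)$ and $\sqrt2R(2\eta)$.

Finally, our reconstructors are not computationally efficient. Can the error $\kappa(\eta)\,\delta\sqrt d$ be approached in polynomial time?

\appendix
\section{The function $\kappa$}\label{app:kappa}

Fix $0<\eta<1/2$ and write $R_+=R(\frac\eta{1-\eta})$. Given a plan $\nu$, call a point a \emph{survivor} if its score is at least $1-\eta$. We may restrict attention to plans that have a survivor. Below, a prefix always means one in the support of $\nu$.

If $\nu$ is concentrated on the empty sequence, the survivors form a ball of radius $R(\eta)$. If $\nu$ puts mass $1-\eta$ on the empty sequence and mass $\eta$ on $(R_+)$, then $0$ and $(R_+,0,\dots)$ both survive. Hence
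\[
\kappa(\eta)\ge\max\{R(\eta),\,R_+/2\}.
\]

Call a sequence \emph{common} if it is a prefix of every survivor. A common sequence exists. Indeed, any two survivors share prefixes of mass at least $1-2\eta>0$, so the shortest prefix of one survivor is a prefix of all of them. Let $c_0$ be the longest common sequence. The prefixes of a survivor $x$ that are not common are its \emph{own} prefixes. They extend $c_0$.

\begin{lemma}\label{lem:trunk}
The own prefixes of a survivor $x$ have mass at most $\eta$, and $\|x-c_0\|\le R_+$. In particular, $\kappa(\eta)\le R_+$.
\end{lemma}

\begin{proof}
If $x$ has own prefixes, then some survivor does not extend the shortest of them, and so extends none of them. Their mass is therefore at most $\eta$. Let $s$ be the mass of the common sequences. Each of these is at least as far from $x$ as $c_0$ is, so
\[
1-\eta\le s\,q(\|x-c_0\|)+\min\{\eta,1-s\}.
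\]
Whether $s\le1-\eta$ or $s\ge1-\eta$, this gives $q(\|x-c_0\|)\ge1-\frac\eta{1-\eta}$.
\end{proof}

\begin{lemma}\label{lem:cont}
The function $\kappa$ is continuous on $(0,1/2)$.
\end{lemma}

\begin{proof}
The function is finite and nondecreasing. Fix a compact interval $I\subset(0,1/2)$ and $\lambda\in(0,1)$. It suffices to find $\xi>0$ such that $\kappa(\eta-\xi)\ge\lambda\kappa(\eta)$ for all $\eta\in I$.

Let $r_0=R(\frac12\min I)$. On $[r_0,\infty)$ the ratio $q(\lambda r)/q(r)$ is continuous, exceeds $1$, and tends to $1/\lambda$. So it is at least $1+a$ for some $a>0$. Given $\eta\in I$ and a plan $\nu$, mix $\nu$ with weight $1-\eps$ and the point mass at $c_0$ with weight $\eps$. Then multiply all sequences by $\lambda$, and call the resulting plan $\nu'$.

Let $x$ be a survivor of $\nu$. If $\|x-c_0\|\le r_0$, then
\[
S_{\nu'}(\lambda x)\ge(1-\eps)(1-\eta)+\eps(1-\eta/2)=1-\eta+\eps\eta/2 .
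\]
Otherwise all common sequences are at distance at least $r_0$ from $x$. By Lemma~\ref{lem:trunk} they contribute at least $1-2\eta$ to $S_\nu(x)$, so
\[
S_{\nu'}(\lambda x)\ge(1-\eps)\bigl(1-\eta+a(1-2\eta)\bigr).
\]
For small $\eps$, both bounds are at least $1-\eta+\xi$, with $\xi>0$ depending only on $I$ and $\lambda$.
\end{proof}

\begin{lemma}
If $\eta\le1/5$, then $\kappa(\eta)=R(\eta)$.
\end{lemma}

\begin{proof}
Write $R=R(\eta)$. We have $\frac\eta{1-\eta}\le\frac14$, so $q(R_+)\ge3/4$ and $R_+^2\le R(1/4)^2<0.76$.

\emph{Slopes.} Let $f(u)=1-q(\sqrt u)$. Then $f'(u)=z^3\varphi(z)$, where $z=u^{-1/2}$ and $\varphi$ is the standard normal density. So $f'$ increases up to $u=1/3$ and then decreases, with $f'(1/3)<0.463$ and $f'(0.76)>0.31$. Let $L$ be the maximum of $f'$ on $[0,R_+^2]$. We claim that
\begin{equation}\label{eq:slopes}
LR_+^2\le\tfrac38\qquad\text{and}\qquad f'\ge\tfrac23L\ \text{ on }[R^2,R_+^2].
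\end{equation}
The numerical bounds give the first claim, and they give the second at points $u\ge1/3$. If $R^2\le u<1/3$, the maximum is attained at some $u^*\in[u,R_+^2]$. The ratio $f'/f$ is decreasing, because the Gaussian hazard rate is increasing. Hence $L/f'(u)\le f(u^*)/f(u)\le1/(1-\eta)\le5/4$.

\emph{The center.} Fix a plan, and translate all vectors so that $c_0=0$. Let $m=\sum\nu(c)\,c$, where $c$ ranges over the sequences that are own prefixes of some survivor. All these sequences have norm at most $R_+$. We show that every survivor $x$ is within distance $R$ of $m$.

Let $r=\|x\|\le R_+$, and let $\tau$ be the mass of the sequences that are not prefixes of $x$. Summing over the own prefixes of $x$, put $m_x=\sum\nu(c)\,c$ and $A=\sum\nu(c)\|c\|^2$. Each such $c$ is orthogonal to $x-c$, so $\langle x,m_x\rangle=A$. By Cauchy--Schwarz and Lemma~\ref{lem:trunk}, $\|m_x\|^2\le\eta A$. Therefore
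\begin{equation}\label{eq:center}
\|x-m_x\|^2\le r^2-\tfrac32A\qquad\text{and}\qquad\|m-m_x\|\le\tau R_+ .
\end{equation}
An own prefix has $q(\|x-c\|)=1-f(r^2-\|c\|^2)\le q(r)+L\|c\|^2$, and a common one has $q(\|x-c\|)\le q(r)$. So $1-\eta\le(1-\tau)q(r)+LA$, which gives
\[
f(r^2)-f(R^2)\le LA-\tfrac34\tau .
\]
If $r\ge R$, the left side equals $L'(r^2-R^2)$ for some $L'\in[\frac23L,L]$. If $r<R$, it is at least $L(r^2-R^2)$. In both cases $r^2-R^2\le\frac32A-\frac{3\tau}{4L}$. By~\eqref{eq:center} and~\eqref{eq:slopes},
\[
\|x-m\|\le\sqrt{R^2-\frac{3\tau}{4L}}+\tau R_+\le R-\frac{3\tau}{8LR}+\tau R_+\le R .
\]
Thus $\kappa(\eta)\le R(\eta)$. The reverse inequality was shown at the start of this appendix.
\end{proof}

\end{document}
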